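# Computing diverse solutions one at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diversity Optimization Problem asks for $p$ near-optimal solutions of a mixed-integer linear program that have maximum total pairwise Hamming distance over $n$ core binary variables. Its answer depends on $p$, which a decision maker may not know in advance. We ask how much diversity is lost when the solutions are listed in a single sequence whose first $p$ members form the pool, for every $p\le P$.

In general, the worst-case loss has order $nP$ when $n$ is large compared with $P$. If only optimal solutions are admitted and the constraint matrix is totally unimodular of rank $r$, we construct in polynomial time a sequence that loses $O(n+r\log p)$ for every $p$. For optimal assignments with $N$ rows and at most $n$ edges, where $3N\le n\le N^2$ and $3\le P\le N$, the worst-case loss is $\Theta(\min\{n,NP\}+N\log P)$. Any positive optimality tolerance makes the loss polynomial in $P$: for $N\ge P^2$, instances with at most $3N$ edges can lose $\Omega(N(P/\log P)^{1/3})$. For minimum-weight matroid bases, nothing needs to be lost.

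**Keywords:** Diversity of solutions; Assignment problem; Total unimodularity; Discrepancy

## 1 Introduction

A decision maker who has inspected some alternative solutions often asks for one more. By then, the earlier alternatives have been evaluated or put to use, and it is too late to withdraw them. A pool that is optimal for one size may therefore have to serve as the beginning of a larger pool.

Malaguti, Monaci and Paronuzzi [14] maximize diversity by computing all members of the pool together, and contrast this with methods that add one solution at a time. The contrast raises a question that does not depend on any particular algorithm. *How much diversity must be given up by a method that never withdraws a solution, even if it has unlimited computing power?*

### 1.1 Problem definition

We use the setting of [14]. An underlying minimization MILP has optimal value $z^*\ge0$ and $n$ *core* binary variables $x$. Given a tolerance $\alpha\ge0$, a feasible solution is *admissible* if its value is at most $(1+\alpha)z^*$. Let $\mathcal S\subseteq\{0,1\}^n$ be the set of core vectors of admissible solutions.

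A *pool* consists of $x^1,\dots,x^p\in\mathcal S$, with repetitions allowed. Its *frequency vector* is $T=\sum_kx^k$, and its diversity is

$$\operatorname{div}(x^1,\dots,x^p)=\sum_{k<l}d_H(x^k,x^l)=\sum_{i=1}^nT_i(p-T_i).\tag{1}$$

The Diversity Optimization Problem (DOP) asks for the maximum $z_p$ of (1). We define the *loss* of a sequence $x^1,x^2,\dots$ in $\mathcal S$, and the *price of sequential generation* up to size $P$, as

$$L(p)=z_p-\operatorname{div}(x^1,\dots,x^p),\qquad \pi(P)=\min_{x^1,\dots,x^P\in\mathcal S}\ \max_{p\le P}L(p).$$

Norms of vectors are Euclidean, and a prime on a vector in a product denotes transposition.

## 2 Related literature

Sequential methods for diverse solutions were proposed by Trapp and Konrad [21] and Petit and Trapp [15]; see [6] for a review. For max-sum dispersion in a metric space, greedy insertion gives a $1/2$-approximation [2]. For distances of negative type, such as the Hamming distance, local search achieves $1-O(1/p)$ at a prescribed size $p$, by exchanging members of the pool [4]. Also for prescribed $p$, Hanaka et al. give exact algorithms for matroid bases [9] and shortest paths [10]. Seeking one ordering that is good for all sizes is a familiar goal elsewhere, for example for weighted matchings [12].

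A second line of work approximates a fractional point by the prefix averages of a sequence. Tijdeman [20] keeps the error of every prefix sum below one in each coordinate when the polytope is a simplex. Herding [24] treats general polytopes, and recursive halving is used to schedule crossbar switches [19]. Greedy tree packing is a Frank–Wolfe method [11], and the relative loads of its first $p$ trees can have error of order $p^{-1/2}$ [1]. For each prescribed $p$, a packing with error $O(1/p)$ exists [7].

Finally, sums of distances are classically related to quadratic discrepancy [18]. We use this connection together with Roth's method [16] for discrepancy lower bounds.

### 2.1 Problem positioning

We are not aware of earlier bounds on the price of sequential generation for DOP. A lower bound on discrepancy does not by itself give one. The sequence is not told which fractional point to follow, and it is compared with the integer optimum $z_p$, which has a discrepancy of its own.

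**Contributions.** Our results are summarized below. For the assignment problem, $N$ is the number of rows, $n$ bounds the number of edges, and all variables are core variables.

| Underlying problem | Tolerance | Worst-case price $\pi(P)$ | Conditions |
|---|---|---|---|
| Arbitrary | any $\alpha$ | $\Theta(nP)$ | lower bound for $P\ge6$ and suitable large $n$ |
| Totally unimodular, rank $r$ | $\alpha=0$ | $O(n+r\log P)$ | bounded variables |
| Assignment | $\alpha=0$ | $\Theta(\min\{n,NP\}+N\log P)$ | $N\ge10$, $3N\le n\le N^2$, $3\le P\le N$ |
| Assignment, $n\le3N$ | any $\alpha>0$ | $\Omega(N(P/\log P)^{1/3})$, at most $NP$ | $P$ large, $N\ge P^2$ |
| Matroid bases | $\alpha=0$ | $0$ | all variables are core |

The main results are the second, third and fourth rows. The first is an elementary baseline, and the last is derived from a theorem of van den Heuvel and Thomassé [23].

## 3 General bounds

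### 3.1 Upper bound

Let $g(x)=\sum_ix_i(1-x_i)$. For any vector $\bar x$, substituting $T=p\bar x+E$ in (1) gives

$$\operatorname{div}(x^1,\dots,x^p)=p^2g(\bar x)+p\,(\mathbf 1-2\bar x)'E-\|E\|^2.\tag{2}$$

Let $x^*$ maximize $g$ over $\operatorname{conv}\mathcal S$. Then $(\mathbf 1-2x^*)'(x-x^*)\le0$ for all $x\in\mathcal S$, and we call $x$ *tight* if equality holds. By (2), $z_p\le p^2g(x^*)$. Hence every sequence of tight solutions satisfies

$$L(p)\le\|E(p)\|^2,\qquad\text{where } E(p)=\sum_{k\le p}x^k-px^*.\tag{3}$$

The next proof is the standard averaging argument behind herding.

**Proposition 3.1.** *Every instance has a sequence with $L(p)\le p\,g(x^*)\le np/4$ for all $p$. For the assignment problem, $L(p)\le Np$.*

*Proof.* Let $X$ be a random element of $\mathcal S$ with mean $x^*$. Every value of $X$ is tight, and

$$\mathbb E\|E(p)+X-x^*\|^2=\|E(p)\|^2+g(x^*).$$

Choose as $x^{p+1}$ a value of $X$ that does at least as well as this average, and apply (3). For assignments, $g(x^*)\le\sum_ix_i^*=N$. □

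### 3.2 Lower bound

The following lemma is used here and in Section 5.3. Let $\nu$ be a positive even integer, and consider vectors with $2\nu$ *red* and $3\nu$ *blue* entries. Write $|a|$ for the sum of the entries of $a$. Write $V(a)$ for the sum of the squared deviations of the entries from the mean of their color. A vector $\sigma\in\{-1,1\}^{5\nu}$ is *balanced* if it sums to zero on each color.

**Lemma 3.2.**

(i) *If $\sigma$ is uniform among balanced vectors, then $V(a)\le\mathbb E(\sigma'a)^2\le2\|a\|^2$ for all $a$.*

(ii) *If $0\le a\le\hat a$ are integer vectors, then*

$$V(a)+(|a|-2\nu)^2+V(\hat a)+(|\hat a|-3\nu)^2\ge\nu/20.$$

*Proof.* The two colors of $\sigma$ are independent and have mean zero. On a color with $k$ entries, the covariance matrix is $\frac{k}{k-1}(I-\frac1k\mathbf 1\mathbf 1')$. This proves (i).

For (ii), consider $k$ integers with sum $t$, and let $\theta$ be the fractional part of $t/k$. Their squared deviations from the mean add up to at least $k\theta(1-\theta)\ge\frac12\operatorname{dist}(t,k\mathbb Z)$.

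Suppose the inequality fails. Then the red and blue sums of $a$ are within $\nu/10$ of $2\nu\rho$ and $3\nu\beta$, respectively, for some integers $\rho,\beta\ge0$. Moreover, $|a|$ is within $\nu/4$ of $2\nu$. Thus $2\rho+3\beta=2$, which gives $\rho=1$. For $\hat a$, the same argument gives $2\hat\rho+3\hat\beta=3$, so $\hat\rho=0$. The red sum has decreased, contradicting $a\le\hat a$. □

**Proposition 3.3.** *For every $P\ge6$ and $\alpha\ge0$, some instance has $\pi(P)\ge nP/960$.*

*Proof.* Let $\nu=2\lfloor P/6\rfloor\ge P/6$, and introduce one core variable for each balanced $\sigma$. There are $5\nu$ solutions, and solution $\ell$ has $x_\sigma=(1+\sigma_\ell)/2$. Any finite set of binary vectors is the feasible set of a MILP, and we take the objective to be zero.

A pool that uses solution $\ell$ exactly $a_\ell$ times has diversity $\frac n4\big(p^2-\mathbb E(\sigma'a)^2\big)$. The red solutions attain $np^2/4$ at $p=2\nu$, and the blue solutions attain it at $p=3\nu$. Lemma 3.2 now gives $L(2\nu)+L(3\nu)\ge n\nu/80$ for every sequence. □

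## 4 Totally unimodular problems

In this section $\alpha=0$, and the underlying problem minimizes a linear function over

$$Q=\{v\in\mathbb R^m:\ Av=b,\ 0\le v\le h\}.$$

Here $A$ is totally unimodular of rank $r$, and $b$ and $h$ are integer. The core variables are $x=(v_1,\dots,v_n)$, with $h_i=1$ for $i\le n$. The other variables may be integer or continuous. Inequalities can be included by means of bounded slack variables. We use repeatedly that such polytopes are integral [17].

### 4.1 The rounding step

The following step rounds any chosen set of coordinates while changing at most $r$ of the others. For $H\subseteq\{1,\dots,m\}$ and $\kappa\in\mathbb R^m$, let $\kappa[H]\in\mathbb R^n$ be the core part of $\kappa$ with all entries outside $H$ set to zero.

**Lemma 4.1.** *Let $Ay$ be integer, $H\subseteq\{1,\dots,m\}$ and $F\in\mathbb R^n$. There is $\kappa\in\ker A$ such that*

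(i) *$|\kappa_i|<1$ for all $i$;*

(ii) *$y_i+\kappa_i$ is integer for all $i\notin H$;*

(iii) *$\|F+\kappa[H]\|^2\le\|F\|^2+r/4$.*

*Proof.* Let $B\subseteq H$ index a basis of the columns in $H$. The entries on $H\setminus B$ of a kernel vector supported on $H$ can be prescribed freely. Choose such a vector $\eta$ so that $\tilde y=y+\eta$ is integer on $H\setminus B$.

The polytope $\{z:Az=Ay,\ \lfloor\tilde y\rfloor\le z\le\lceil\tilde y\rceil\}$ is integral and contains $\tilde y$. It therefore has a random integer point $z$ with mean $\tilde y$. Set $\kappa=z-\tilde y$. Then (i) holds, and (ii) holds because $\tilde y=y$ outside $H$.

The vector $\kappa$ has mean zero and vanishes on $H\setminus B$, and each entry has variance at most $1/4$. Since $|B|\le r$, inequality (iii) holds in expectation, and hence for some $z$. □

Each $z_i$ takes at most two consecutive values. The left-hand side of (iii) thus agrees with an affine function of $z$ at integer points, and the best $z$ is found by one linear program.

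### 4.2 The sequence

**Theorem 4.2.** *Under the assumptions of this section, there is an infinite sequence of optimal solutions such that, for every $p\ge1$,*

$$L(p)\le242\,n+\tfrac r2(\log_2p+3).$$

*Its $p$-th member can be computed in time polynomial in the input size and $\log p$.*

*Proof.* The optimal face of $Q$ is obtained by fixing variables at their bounds, so we may assume that it is all of $Q$. Choose $v^*\in Q$ with core part $x^*$. Fix and delete every variable that is at a bound in $v^*$. Then $v^*$ is in the relative interior of the remaining polytope, so all its integer points are tight. By (3), it suffices to bound $\|E(p)\|^2$.

*Construction.* Let $u_i=\min\{v_i^*,h_i-v_i^*\}>0$. Let $j(i)$ be the least integer $j\ge0$ with $2^ju_i\ge4$, and let $J=\max_ij(i)$. For a core variable we have $u_i\le1/2$, so $2^{j(i)}u_i<8$.

We build piecewise affine functions $Y^j:[0,\infty)\to\mathbb R^m$ that describe cumulative frequencies. Start with $Y^{J+1}(t)=tv^*$ and $F^{J+1}(t)=0$. For $j=J,\dots,0$, put $H_j=\{i:j(i)<j\}$. At each positive multiple $t$ of $2^j$, apply Lemma 4.1 to $y=Y^{j+1}(t)$, $H=H_j$ and $F=F^{j+1}(t)$, and call the result $\kappa^j(t)$. Set $\kappa^j(0)=0$, interpolate linearly, and define

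$$Y^j=Y^{j+1}+\kappa^j,\qquad F^j=F^{j+1}+\kappa^j[H_j].$$

Throughout, $AY^j(t)=tb$, so the lemma applies. The sequence is $v^p=Y^0(p)-Y^0(p-1)$.

*Feasibility.* We claim that for $j\le j(i)$, the function $Y^j_i$ is integer at multiples of $2^j$ and has all its slopes in $[0,h_i]$. Integrality follows from Lemma 4.1(ii).

The slopes of $\kappa_i^l$ are smaller than $2^{1-l}$ in absolute value. Hence the slopes of $Y_i^{j(i)}$ differ from $v_i^*$ by less than $4\cdot2^{-j(i)}\le u_i$. This proves the claim for $j=j(i)$.

For $j<j(i)$, the values at multiples of $2^{j+1}$ are already integer, and they do not change by Lemma 4.1(i) and (ii). An integer increment $\delta\in[0,2^{j+1}h_i]$ is split into $\lfloor\delta/2\rfloor$ and $\lceil\delta/2\rceil$, both in $[0,2^jh_i]$. The claim follows. Taking $j=0$ shows that every $v^p$ is an integer point of $Q$.

*Error before a variable is rounded.* We show by downward induction on $j$ that, for every integer $k\ge0$,

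$$\|F^j(t)\|^2\le\tfrac r4\left(k+\tfrac43\right)\qquad\text{for }0\le t\le2^{j+k}.\tag{4}$$

By convexity, it suffices to consider multiples $t$ of $2^j$. For $k\ge1$, combine the bound for $(j+1,k-1)$ with Lemma 4.1(iii). For $k=0$, use $F^{j+1}(2^j)=\frac12F^{j+1}(2^{j+1})$, which gives $\|F^j(2^j)\|^2\le\frac r4(\frac13+1)$. This proves (4). In particular,

$$\|F^0(p)\|^2\le\tfrac r4(\log_2p+3).$$

*Error afterwards.* Fix a core variable $i$ and let $j=j(i)$. We have $Y_i^{j+1}(p)=px_i^*+F_i^0(p)$. Therefore $E_i(p)=F^0_i(p)+G_i(p)$, where

$$G_i(p)=Y_i^0(p)-Y_i^{j+1}(p).$$

Assume $x_i^*\le1/2$; otherwise argue with $t-Y_i(t)$ in place of $Y_i(t)$. Let $[t_0,t_1]$ be an interval between consecutive multiples of $2^j$ that contains $p$.

The slopes of $Y_i^{j+1}$ are within $2^{1-j}$ of $u_i$. This function is therefore increasing, and it grows by less than $2^ju_i+2<10$ on the interval. The function $Y_i^0$ is nondecreasing. At $t_0$ and $t_1$ it equals $Y_i^j$, which is within $1$ of $Y_i^{j+1}$. Hence $|G_i(p)|<11$, and

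$$\|E(p)\|^2\le2\|G(p)\|^2+2\|F^0(p)\|^2\le242\,n+\tfrac r2(\log_2p+3).$$

*Running time.* A point $v^*$ of polynomial size is found by convex quadratic programming [13], so $J$ is polynomially bounded. Break all ties by a fixed rule. To compute $v^p$, we need at each level only the endpoints of the dyadic interval containing $[p-1,p]$. This takes at most $2(J+1)$ applications of Lemma 4.1. Nonsingular submatrices of $A$ have integer inverses, so denominators at most double from one level to the next. □

For a simplex, $r=1$ and Tijdeman's theorem [20] gives error $O(n)$. Theorem 4.2 extends this constant error per variable to all totally unimodular systems, at the cost of a logarithmic term for each independent constraint. We have not optimized the constants.

## 5 Application to the Assignment Problem

The underlying problem is now a minimum-cost perfect matching in a bipartite graph with $N$ rows and $N$ columns. Missing edges can equivalently be given prohibitive costs. Since $r<2N$, Proposition 3.1 and Theorem 4.2 give, for $\alpha=0$,

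$$\pi(P)\le\min\{NP,\ 242\,n+N(\log_2P+3)\}.\tag{5}$$

### 5.1 Building instances

We use two standard encodings.

* **Cycles.** Given a digraph, create a row and a column for each vertex, an edge for each arc, and a diagonal edge $(v,v)$ for each vertex $v$. Assignments correspond to families of vertex-disjoint directed cycles.
* **Paths.** Given an acyclic digraph with source $s$ and sink $t$, do the same but omit the column of $s$ and the row of $t$. Assignments correspond to $s$–$t$ paths.

Complementing the diagonal variables preserves distances. In both encodings, we can therefore identify a solution with the set of its arcs and vertices, leaving out $s$ and $t$.

We also use the following consequence of total unimodularity and König's edge-coloring theorem.

**(R)** A nonnegative edge vector with all row and column sums equal to an integer $p$ is a convex combination of frequency vectors of pools of $p$ assignments, each obtained by rounding its entries up or down.

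For $\alpha=0$, the loss of a sequence on a disjoint union of instances is the sum of its losses on the parts. Unused rows can be filled with isolated edges.

For example, take four internally disjoint $s$–$t$ paths of zero cost, one with a single arc and three with three arcs each. Then $x^*$ is the average of the three long paths, and the short path has $(\mathbf 1-2x^*)'(x-x^*)=-2/3$. By (2), every sequence that starts with the short path has $L(p)\ge2p/3-O(1)$. Taking copies, any method that starts from an arbitrary optimal solution can lose $\Omega(Np)$ for large $p$. On the same instances, Theorem 4.2 loses $O(N\log p)$.

### 5.2 Zero tolerance

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For all $N\ge10$, $3N\le n\le N^2$ and $P\ge3$, some assignment instance with $N$ rows, at most $n$ edges and $\alpha=0$ has*

$$\pi(P)\ge c\,\big(\min\{n,NP\}+N\log\min\{N,P\}\big).$$

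*In particular, (5) is tight up to a constant factor for $P\le N$.*

*Proof.* It suffices to give one instance for each of the two terms. All costs are zero.

**First term.** Take vertices $s,u,v,t$. Join each of the pairs $(s,u)$, $(u,t)$, $(s,v)$, $(v,t)$ by a path of two arcs. Add the arc $uv$, and an $s$–$t$ path of four arcs. The resulting bipartite graph $G$ has 10 rows and 22 edges.

There are four solutions: $\gamma_1$ through $u$ only, $\gamma_2$ through $v$ only, the direct path $\gamma_3$, and $\gamma_4$ through the arc $uv$. The first three are at pairwise distance 14. Their distances from $\gamma_4$ are $8$, $8$ and $16$. Thus the unique optimal pools of sizes 2 and 3 are $\{\gamma_3,\gamma_4\}$ and $\{\gamma_1,\gamma_2,\gamma_3\}$. Their frequency vectors $\tau^{(2)}$ and $\tau^{(3)}$ violate $\tau^{(2)}\le\tau^{(3)}$ on the edge $uv$.

Let $\varphi$ be the piecewise linear interpolation of the square function at the integers, and put $\Phi(\tau)=\sum_e\varphi(\tau_e)$. Let $Q_k$ be the set of nonnegative edge vectors of $G$ with all row and column sums $k$. A pool of size $k$ has diversity $10k^2-\Phi(\tau)$, and $\Phi$ is affine on each unit cell. By (R), $\tau^{(k)}$ is therefore the unique minimizer of $\Phi$ on $Q_k$ for $k=2,3$. Compactness gives a constant $\delta>0$ such that

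$$\Phi(\tau)-\Phi(\tau^{(2)})+\Phi(\hat\tau)-\Phi(\tau^{(3)})\ge\delta\quad\text{for all }\tau\in Q_2,\ \hat\tau\in Q_3\text{ with }\tau\le\hat\tau.\tag{6}$$

Replace each vertex of $G$ by $d$ copies and each edge by a complete bipartite graph. For a pool of size $p=kd$, average its frequencies over the $d^2$ copies of each edge. This gives some $\tau\in Q_k$. By convexity of $\varphi$, the diversity of the pool is at most $10dp^2-d^2\Phi(\tau)$.

By (R), some pool has frequency $\tau_e^{(k)}$ on every copy of every edge $e$, and it attains $10dp^2-d^2\Phi(\tau^{(k)})$. Hence (6) implies $L(2d)+L(3d)\ge\delta d^2$ for every sequence.

Set $\mu=\min\{n/N,P\}\in[3,N]$ and $d=\lceil\mu/20\rceil$. Then $3d\le\mu$ and $10d\le N$. Take $\lfloor N/(10d)\rfloor\ge N/(20d)$ disjoint copies and fill the remaining rows. The instance has at most $2.2\,dN\le n$ edges, and its price is at least $\delta Nd/40\ge\delta N\mu/800$.

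**Second term.** Let $M=2^h$ with $h\ge3$, and put $K=2M$ and $W=6K$. A *link of weight $w$*, for even $w$, is a directed path with $w/2$ inner vertices. It contributes $w+1$ variables, of which we declare $w$ to be *main*.

Take vertices $a_1,\dots,a_K,b_1,\dots,b_K$, with $s=a_1$ and $t=b_K$, and add:

* the arcs $a_jb_j$ for $1\le j\le K$;
* for $1\le i<K$, a top link from $a_i$ to $a_{i+1}$ of weight $(K-i)W$, and a bottom link from $b_i$ to $b_{i+1}$ of weight $iW$;
* two bypass links from $s$ to $t$, each of weight $W(K^2-1)/3$.

Fewer than $5K$ variables are not main. The numbers of rows and edges satisfy $N_0\le n_0\le10K^3$ and $n_0\le3N_0$.

The solutions are the two bypasses and $K$ *ladder paths*. Ladder path $j$ uses the top links with $i<j$ and the bottom links with $i\ge j$. Let $\bar x$ be the average that gives weight $1/4$ to each bypass and $1/(2K)$ to each ladder path. It equals $(K-i)/(2K)$ on top link $i$ and $i/(2K)$ on bottom link $i$.

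On either of these two links, the sum of $1-2\bar x_e$ over the main variables is $Wi(K-i)/K$. Every ladder path therefore has total $W(K^2-1)/6$, and so does each bypass. Consequently, the linear term of (2), restricted to the main variables, vanishes for every pool.

Let $E(p)$ now denote the main part of $\sum_{k\le p}x^k-p\bar x$. By (R), each size $p$ has a pool whose squared error is at most $n_0$. For $p\le M$, the other variables contribute between $0$ and $5Kp^2/4\le K^3$ to the diversity. Every sequence thus satisfies

$$L(p)\ge\|E(p)\|^2-11K^3\qquad(p\le M).\tag{7}$$

We bound the right-hand side by Roth's method [16]. Mark the pair $(j,k)$ if $k\le M$ and $x^k$ is ladder path $j$. On the grid $M\le i<2M$, $1\le p\le M$, define

$$\Delta(i,p)=\#\{\text{marks }(j,k):j\le i,\ k\le p\}-\frac{ip}{2K}.$$

This is the error on bottom link $i$, whose weight is at least $MW=3K^2$. Hence $\|E(p)\|^2\ge3K^2\sum_i\Delta(i,p)^2$.

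Consider the dyadic boxes $I\times I'$ of this grid that have area $M/2$ and both sides at least 2. There are $h-2$ shapes, with $2M$ boxes of each shape. At least $M$ boxes of each shape contain no mark.

The Haar function of a box is the product of two functions, each equal to $-1$ on the first half of a side and to $+1$ on the second half. These functions are pairwise orthogonal and have squared norm $M/2$. For a box without marks, the counting term of $\Delta$ is orthogonal to the Haar function, because each mark contributes a function that is constant on the box in one of the two coordinates. The inner product with $\Delta$ therefore has absolute value

$$\frac1{2K}\cdot\frac{|I|^2}{4}\cdot\frac{|I'|^2}{4}=\frac M{256}.$$

Bessel's inequality gives $\sum_{i,p}\Delta(i,p)^2\ge(h-2)M^2/2^{15}$. By (7),

$$\frac1M\sum_{p\le M}L(p)\ge K^3\left(\frac{3(h-2)}{2^{16}}-11\right),$$

which is $\Omega(hK^3)$ once $h$ exceeds an absolute constant.

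Choose the largest $h$ with $M\le P$ and $10K^3\le N$, and take $\lfloor N/N_0\rfloor$ copies. Average losses add up, so the price is $\Omega(N\log\min\{N,P\})$ when $\min\{N,P\}$ is large. When $\min\{N,P\}$ is bounded, the first construction already gives $\Omega(N)$. □

### 5.3 Positive tolerance

For graphs with at most $3N$ edges and $\alpha=0$, bound (5) is $O(N\log P)$. The quality constraint destroys this guarantee, however small the tolerance. Our construction realizes lines as unique shortest paths, an idea used for distance preservers [5] and for the discrepancy of shortest paths [3].

**Theorem 5.2.** *There are absolute constants $c,P_0>0$ with the following property. For all $\alpha>0$, $P\ge P_0$ and $N\ge P^2$, some assignment instance with $N$ rows, at most $3N$ edges and tolerance $\alpha$ has*

$$\pi(P)\ge c\,N\,(P/\log P)^{1/3}.$$

*Proof.* Let $\nu$ be even, $S=5\nu$, $K=\lceil CS\ln S\rceil$ and $q=SK$, where $C$ is a large absolute constant.

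*Points and lines.* The points are the $qK$ pairs $(i,y)$ with layer $i\in\{0,\dots,K-1\}$ and $y\in\mathbb Z_q$. For $y\in\mathbb Z_q$ and a slope $b\in\{0,\dots,S-1\}$, the corresponding line consists of the points $(i,y+bi)$. Each point lies on exactly one line of each slope. A line is red if $b<2\nu$, and blue otherwise.

For a vector $a$ indexed by lines, let $a_v$ be its restriction to the lines through the point $v$. Independently for each $v$, choose a uniform balanced sign vector $\sigma_v$ on these lines, and extend it by zeros.

We use the matrix Bernstein inequality [22, Theorem 1.4]. If $Z_v$ are independent symmetric matrices of order $d$ with mean zero, $\|Z_v\|\le R$ and $\|\sum_v\mathbb EZ_v^2\|\le w_0$, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_vZ_v\Big)\ge\theta\Big\}\le d\exp\Big(-\frac{\theta^2/2}{w_0+R\theta/3}\Big).$$

Apply it to $Z_v=\mathbb E\sigma_v\sigma_v'-\sigma_v\sigma_v'$, with $d=qS$ and $R=S$. We have $\mathbb EZ_v^2\preceq S\,\mathbb E\sigma_v\sigma_v'$, and each line has $K$ points. By Lemma 3.2(i), we can therefore take $w_0=2SK$.

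For $\varepsilon=10^{-3}$ and $\theta=\varepsilon K$, the probability is at most $S^2K\exp(-\varepsilon^2K/(5S))$, which is less than 1 for large $C$. Using Lemma 3.2(i) again, we can fix the signs so that

$$\sum_v(\sigma_v'a)^2\ge\sum_vV(a_v)-\varepsilon K\|a\|^2\qquad\text{for all }a.\tag{8}$$

*The instance.* Let $W\ge S$. For each point $v$, create two directed paths $v^+$ and $v^-$, each with $W$ vertices and arcs of cost zero. A line $\ell$ through $v$ uses $v^+$ or $v^-$ according to the sign $\sigma_v(\ell)$.

For each line of slope $b$, join its paths in consecutive layers by arcs of cost $b^2$. Close the cycle by a *return arc* from layer $K-1$ to layer $0$, of cost $B-(K-1)b^2$, where $B=2KS^2$.

Use the cycle encoding with diagonal edges of cost zero, and then add $B/\alpha$ to all edges of one row. Now $z^*=B/\alpha$, and a family of cycles is admissible exactly when its arc costs add up to at most $B$.

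Every cycle contains a return arc, and each return arc costs more than $B/2$. A nonempty admissible family is therefore one cycle with one return arc, say that of a line $\ell$ of slope $b$. The slopes $b_1,\dots,b_{K-1}$ of its arcs between consecutive layers satisfy $\sum_ib_i\equiv(K-1)b\pmod q$. Both sides lie in $[0,q)$, so they are equal. Admissibility requires $\sum_ib_i^2\le(K-1)b^2$, which forces $b_i=b$ for all $i$. Hence the cycle is $\ell$. The admissible solutions are precisely the lines and the empty family.

*The loss.* Consider a pool of size $p$ that uses line $\ell$ exactly $a_\ell$ times, so that $|a|\le p$. Each path $v^\pm$ carries $w=2W-1$ variables, with frequency $(|a_v|\pm\sigma_v'a)/2$. Each line has $K$ further arcs of its own. Since $\sum_v|a_v|=K|a|$, formula (1) gives

$$\operatorname{div}=w\left[pK|a|\Big(1-\frac1q\Big)+\frac{Kp^2}{2q}-\frac{\Theta_p(a)}2\right]+K\sum_\ell a_\ell(p-a_\ell),$$

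where

$$\Theta_p(a)=\sum_v\Big[\big(|a_v|-p/q\big)^2+(\sigma_v'a)^2\Big].$$

The last sum in the diversity is at most $(p-1)|a|$, with equality if no line is repeated. The pool of all red lines, of size $2\nu q$, and the pool of all blue lines, of size $3\nu q$, both have $|a|=p$, no repetitions and $\Theta_p=0$. At these two sizes, it follows that $L(p)\ge w\,\Theta_p(a)/2$.

Put $\Psi_v=V(a_v)+(|a_v|-p/q)^2$. Since $a\ge0$ and $p/q\le3\nu$,

$$\|a_v\|^2\le V(a_v)+\frac{|a_v|^2}{2\nu}\le\Psi_v+9\nu.$$

Moreover, $K\|a\|^2=\sum_v\|a_v\|^2$. Inequality (8) therefore yields

$$\Theta_p(a)\ge(1-\varepsilon)\sum_v\Psi_v-9\varepsilon\nu qK.$$

For a single sequence, the count vectors at the two sizes satisfy $a\le\hat a$. By Lemma 3.2(ii), the two values of $\Psi_v$ add up to at least $\nu/20$ at every point. Hence

$$L(2\nu q)+L(3\nu q)\ge\frac{w\nu qK}{2}\Big(\frac{1-\varepsilon}{20}-18\varepsilon\Big)\ge\frac{w\nu qK}{80}.$$

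*Parameters.* Take the largest even $\nu$ with $3\nu q\le P$. Since $3\nu q$ has order $\nu^3\log\nu$, the parameter $\nu$ has order $(P/\log P)^{1/3}$. Also, $2qKS=O(\nu^4\log^2\nu)$, which is at most $P^2\le N$ for large $P$.

We may thus take $W=\lfloor N/(2qK)\rfloor\ge S$ and add isolated vertices to reach $N$ rows. The number of edges is $N+2qK(W-1)+qSK\le3N$. Finally, $wqK\ge N/4$, so $\pi(P)\ge N\nu/640$. □

## 6 Matroid bases

For minimum spanning trees, and more generally for matroids, the price vanishes. The proof combines the decomposition of the minimum-norm base [8] with the following result of van den Heuvel and Thomassé [23, Theorem 2.1].

*Let a loopless matroid have nonnegative integer weights $\omega$, and let $D$ be a positive integer with $\omega(U)\le D\operatorname{rank}(U)$ for all sets $U$. Then there is a map $\phi$ from the ground set to $\mathbb Z_D$ such that, for every $y\in\mathbb Z_D$, the set $\{e:y\in\{\phi(e),\dots,\phi(e)+\omega(e)-1\}\}$ is independent.*

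**Proposition 6.1.** *Let the underlying problem be to find a minimum-weight basis of a matroid, with all variables core and $\alpha=0$. There is an infinite sequence in which any $p$ consecutive members form an optimal pool, for every $p$.*

*Proof.* The minimum-weight bases are the bases of a matroid $\mathcal M$. They all have the same cardinality, so $x^*$ is the minimum-norm point of the base polytope of $\mathcal M$.

Let $\lambda_1<\lambda_2<\cdots$ be the values taken by $x^*$, with level sets $U_1,U_2,\dots$. Let $\mathcal M_k$ be the restriction of $\mathcal M$ to $U_1\cup\dots\cup U_k$ with $U_1\cup\dots\cup U_{k-1}$ contracted. The point $x^*$ is a convex combination of bases of minimum $x^*$-weight. These bases are exactly the unions of bases of the minors $\mathcal M_k$. Thus the constant vector $\lambda_k$ belongs to the base polytope of $\mathcal M_k$.

Fix $k$, and let $D=|U_k|$ and $\rho=\lambda_kD$, the rank of $\mathcal M_k$. If $\rho=0$, we always use the empty basis. Otherwise $\mathcal M_k$ is loopless, and the cited theorem applies with $\omega\equiv\rho$. Its $D$ independent sets have total size $D\rho$, so all of them are bases.

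At step $l$, use the basis with index $y=l\rho\bmod D$. The indicator of an element $e$ at this step is

$$\left\lfloor\frac{l\rho-\phi(e)}D\right\rfloor-\left\lfloor\frac{(l-1)\rho-\phi(e)}D\right\rfloor.$$

Over $p$ consecutive steps, these terms telescope to $t_k$ or $t_k+1$, where $t_k=\lfloor p\lambda_k\rfloor$. Take the union over $k$ at each step.

By (1), a pool is optimal if it minimizes $\sum_eT_e^2$. Every pool satisfies

$$T_e^2\ge(2t_k+1)T_e-t_k(t_k+1)\qquad(e\in U_k),$$

and ours satisfies all these inequalities with equality. The weights $2t_k+1$ are nondecreasing in $k$, so each of our bases has minimum weight for them. Our pool therefore also minimizes the sum of the right-hand sides, and it is optimal. □

## 7 Conclusions and Future Work

The cost of generating diverse solutions one at a time depends on both the underlying problem and the quality constraint. For optimal matroid bases, there is no cost. For optimal solutions of totally unimodular problems, it is at most a constant per variable plus a logarithmic term per constraint, and the assignment problem shows that both terms are necessary. With a positive tolerance, the cost for sparse assignment instances can be polynomial in the pool size. This gives a worst-case justification for computing the whole pool simultaneously, as is done in [14]. Our bounds are asymptotic, and we have not tested the sequences computationally.

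Two gaps remain. For $\alpha=0$, we do not know whether $N\log P$ in (5) can be replaced by $N\log N$ when $P$ is superpolynomial in $N$. For $\alpha>0$ and sparse graphs, the exponent of $P$ lies between $1/3$ and $1$, and its value is open.

## References

[1] P. Arkhipov and V. Kolmogorov. Matroid base packings: improved dynamic matroid density and combinatorics of tree packings. arXiv:2511.13205.

[2] B. Birnbaum and K. J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica*, 55:42–59, 2009.

[3] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In *ICALP*, 2024.

[4] A. Cevallos, F. Eisenbrand, and R. Zenklusen. An improved analysis of local search for max-sum diversification. *Mathematics of Operations Research*, 44:1494–1509, 2019.

[5] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20:463–501, 2006.

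[6] D. den Hertog, J. Pauphilet, B. Song, and J. Starreveld. Generating a diverse set of near-optimal solutions: why and how. arXiv:2612.13213.

[7] T. de Vos and A. B. G. Christiansen. Tree-packing revisited: faster fully dynamic min-cut and arboricity. In *SODA*, 2025.

[8] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[9] T. Hanaka, Y. Kobayashi, K. Kurita, and Y. Otachi. Finding diverse trees, paths, and more. In *AAAI*, pages 3778–3786, 2021.

[10] T. Hanaka, Y. Kobayashi, K. Kurita, S. W. Lee, and Y. Otachi. Computing diverse shortest paths efficiently: a theoretical and experimental study. In *AAAI*, pages 3758–3766, 2022.

[11] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. In *ESA*, 2023.

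[12] R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15:530–537, 2002.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[14] E. Malaguti, M. Monaci, and P. Paronuzzi. Computing diverse solutions to optimization problems. Preprint.

[15] T. Petit and A. C. Trapp. Enriching solutions to combinatorial problems via solution engineering. *INFORMS Journal on Computing*, 31:429–444, 2019.

[16] K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] K. B. Stolarsky. Sums of distances between points on a sphere. II. *Proceedings of the American Mathematical Society*, 41:575–582, 1973.

[19] T. H. Szymanski. A low-jitter guaranteed-rate scheduling algorithm for packet-switched IP routers. *IEEE Transactions on Communications*, 57(11), 2009.

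[20] R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32:323–330, 1980.

[21] A. C. Trapp and R. A. Konrad. Finding diverse optima and near-optima to binary integer programs. *IIE Transactions*, 47:1300–1312, 2015.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[23] J. van den Heuvel and S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *Journal of Combinatorial Theory, Series B*, 102:638–646, 2012.

[24] M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.
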